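\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\sign}{sign}

\title{Gradient-based Competitive Learning: Duality without Whitening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competitive learning summarizes $n$ samples in $\R^d$ by a few prototypes. These can be the weights of a vanilla layer, or the outputs of a dual layer fed with the transposed data. The two layers are known to be equivalent on whitened data, a hypothesis which cannot hold when $d>n$. This paper determines what happens without it. The layers have the same minima for every distance-based loss if and only if the samples span $\R^d$ or their affine hull misses the origin. This covers every matrix of full rank. Training is more rigid: the layers can reach the same quantization error from almost every common start if and only if all nonzero singular values of the data are equal. Finally, the difference between the layers is computed for a high-dimensional mixture of two Gaussians with means $\pm\xi$. From small random weights, the vanilla layer recovers the classes up to $d\asymp\|\xi\|^2n^{2/3}$, and the dual layer up to $d\asymp\|\xi\|^2n^{5/6}$. Both thresholds are sharp, and the limiting probability of recovery is given in closed form.
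\end{abstract}

\section{Clustering as prototype learning}

Many clustering methods represent a dataset by prototypes and assign each sample to the nearest one. Lloyd's algorithm \cite{lloyd} moves each prototype to the centroid of its samples. Competitive networks \cite{rz} store the prototypes as weights and move them gradually. The two are closely related, since a Lloyd step is a Newton step for the quantization error \cite{bb}. Plain gradient steps converge to a fixed point from every initialization \cite{armacki}, but the fixed point found by such methods depends on the initialization \cite{bubeck}.

This dependence becomes severe in high dimension. Lloyd's algorithm is accurate on Gaussian mixtures when the separation is large and the start is good enough \cite{luzhou}. However, each sample pulls its own prototype towards itself, and Lederman et al.\ \cite{lederman} showed that this can turn almost every partition into a fixed point. Ndaoud \cite{ndaoud} obtains optimal recovery by deleting the diagonal of the Gram matrix and using a spectral initialization.

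Cirrincione, Barbiero, Ciravegna and Randazzo \cite{source,topo} proposed a change of architecture. Their dual competitive layer (DCL) receives the transpose of the data matrix $X\in\R^{d\times n}$ and outputs the prototypes. Their main theorem \cite[Theorem 2.1]{source} states that it is equivalent to the vanilla competitive layer (VCL) when $XX^T=I_d$. They also derive a dynamical equivalence under the same hypothesis, with the Voronoi sets held fixed \cite[Theorem 3.2]{source}. The recent deep extension \cite{ddcl} still quotes the duality under this hypothesis. Both works report an advantage in high dimension and attribute it to the confinement of learning to an $n$-dimensional subspace. Yet $XX^T=I_d$ forces $d\le n$, and a VCL started in the span of the samples stays there too.

This paper replaces the whitening hypothesis by necessary and sufficient conditions, one for the architectures (Theorem \ref{thm:network}) and one for their training with moving Voronoi sets (Theorem \ref{thm:rigid}). For almost every dataset, the two layers can learn exactly the same clusterings (Theorem \ref{thm:same}). They may nevertheless select among them very differently. Theorem \ref{thm:high} shows that the DCL tolerates a polynomially larger dimension than the VCL, even from identical initial prototypes. No such separation appears to have been proved before.

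\section{Vanilla and dual competitive learning}

\subsection{The two networks}

The samples $x_1,\dots,x_n$ are the columns of $X$, and they are assumed not all equal. Let $\cR$ be their linear span, $r=\dim\cR$, and let $\cA$ be their affine hull. The centroid of a nonempty set $C$ of sample indices is $\mu(C)$, and $\bar x$ is the centroid of all samples.

The weights of the VCL are the prototypes $P=[p_1\cdots p_k]\in\R^{d\times k}$. The DCL has weights $\Omega\in\R^{n\times k}$ and prototypes $P=X\Omega$. A \emph{distance-based loss} is an arbitrary real function of the matrix
\[
D(P)=\big(\|x_i-p_j\|^2\big)_{i,j}.
\]
Neither continuity nor monotonicity is required. The loss of \cite{source}, which penalizes the graph joining first and second winners, is of this type. So is the quantization error
\[
Q(P)=\frac12\sum_{i=1}^n\min_j\|x_i-p_j\|^2 .
\]

As in the dynamical analysis of \cite{source}, training means batch gradient descent on $Q$. At each epoch the Voronoi sets $C_1,\dots,C_k$ are recomputed, with ties going to the smallest index, and $n_j=|C_j|$. By the chain rule, both layers update their prototypes by
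\begin{equation}\label{eq:update}
p_j\leftarrow p_j-K\sum_{i\in C_j}(p_j-x_i),\qquad
K=\begin{cases}\epsilon I&\text{(VCL)},\\ \eta XX^T&\text{(DCL)}.\end{cases}
\end{equation}
A learning rate $\epsilon>0$ or $\eta>0$ is \emph{admissible} if $n\|K\|<1$. Only admissible rates are considered. Both updates preserve $\cR^k$, and both matrices $K$ are positive definite on $\cR$.

\subsection{Duality theory for arbitrary data}

When $r<d$, the DCL cannot output every prototype. The usual representer argument \cite{shs} would project onto $\cR$, but projection changes distances and may change the winners. Instead, each prototype can be rotated about $\cA$. This uses the classical observation that adding a point to a Euclidean configuration needs at most one more dimension \cite{gower}.

\begin{theorem}[Network duality without whitening]\label{thm:network}
The following are equivalent.
\begin{enumerate}
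\item[(a)] Every distance-based loss has the same infimum for the VCL and the DCL.
\item[(b)] The two layers realize the same matrices $D(P)$.
\item[(c)] Either $r=d$ or $0\notin\cA$.
\end{enumerate}
Under these conditions there is a continuous map $\Phi:\R^d\to\cR$, applied columnwise, with $D(\Phi(P))=D(P)$. For every distance-based loss, $P$ is a local minimizer for the VCL if and only if $X^+\Phi(P)$ is one for the DCL, where $X^+$ is the pseudoinverse. Likewise, $\Omega$ is a local minimizer for the DCL if and only if $X\Omega$ is one for the VCL. The same holds for global minimizers.
\end{theorem}

\begin{proof}
Assume (c). If $r=d$, let $\Phi$ be the identity and $\mathcal H=\R^d$. Otherwise $\cA$ is an affine hyperplane of $\cR$. Let $e\in\cR$ be a unit normal to it, let $\pi$ be the orthogonal projection onto $\cA$, and put
\[
\Phi(p)=\pi(p)+\|p-\pi(p)\|\,e,\qquad \mathcal H=\cA+[0,\infty)e .
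\]
By Pythagoras, $\|x_i-\Phi(p)\|=\|x_i-p\|$ for all $i$. This gives (b), which implies (a).

Both $\Phi$ and its restriction to $\cR$ are continuous open maps onto $\mathcal H$. To check openness when $r<d$, write $p=\pi(p)+he'$ with $h\ge0$ and $e'$ a unit normal to $\cA$, chosen in $\cR$ if $p\in\cR$. Then $a+h'e\mapsto a+h'e'$ is a continuous right inverse of $\Phi$ passing through $p$. Hence $P\mapsto\Phi(P)$ and $\Omega\mapsto\Phi(X\Omega)$ are continuous open maps onto $\mathcal H^k$. The losses of the two layers are the compositions of one function on $\mathcal H^k$ with these maps. Such maps preserve local and global minimality in both directions. The claims on minimizers follow, since $\Phi\circ\Phi=\Phi$ and $XX^+\Phi=\Phi$.

If (c) fails, then $\cA=\cR\ne\R^d$. Take $p\ne0$ orthogonal to $\cR$. If $p'\in\cR$ had the same distances to the samples, the affine function $x\mapsto\|p'\|^2-2\ip{p'}{x}$ would equal $\|p\|^2$ on the samples, hence on $\cR$. This forces $p'=0$ and then $p=0$. So the DCL does not realize $D([p\cdots p])$. The loss equal to $0$ at this matrix and to $1$ elsewhere violates (a).
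\end{proof}

Condition (c) holds whenever $\operatorname{rank}X=\min(d,n)$. It fails for centered data with $d\ge n$.

\subsection{Clusterings reached by loss minimization}

For the VCL, the next lemma is essentially contained in \cite{armacki}. The following proof covers both layers.

\begin{lemma}[Convergence]\label{lem:conv}
Along every run of either layer, $Q$ is nonincreasing and $P(t)$ has a limit $P^*$. For all large $t$, every nonempty $C_j(t)$ has centroid $p_j^*$.
\end{lemma}

\begin{proof}
Let $\nabla_j=\sum_{i\in C_j}(p_j-x_i)$. With the assignment held fixed, the update of $p_j$ changes the error by
\[
-\nabla_j^TK\nabla_j+\tfrac12n_j\|K\nabla_j\|^2\le-\tfrac12\nabla_j^TK\nabla_j .
\]
Reassignment cannot increase the error. Thus $Q$ is nonincreasing and $\nabla_j(t)\to0$. If $C_j(t)$ is eventually empty, $p_j$ is eventually constant. Otherwise, consider the epochs at which $C_j\ne\emptyset$. Along them $p_j-\mu(C_j)\to0$, and the displacement of $p_j$ from one such epoch to the next tends to zero. There are finitely many centroids, so $\mu(C_j)$ is eventually constant and $p_j$ converges to it.
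\end{proof}

Call a partition \emph{stable} if each sample is strictly closer to the centroid of its block than to the other centroids. Call $X$ \emph{generic} if $\|x_i-\mu(C)\|^2\ne\|x_i-\mu(C')\|^2$ for all $i$ and all distinct nonempty $C,C'$. This excludes the zeros of finitely many nonzero polynomials, so almost every $X$ is generic.

\begin{theorem}[Same learnable clusterings]\label{thm:same}
Let $X$ be generic. In every run of either layer, the partition is eventually constant and stable. Conversely, each layer reaches every stable partition with at most $k$ blocks from a nonempty open set of initial weights.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:conv}, for large $t$ the block $C$ containing $i$ satisfies $\|x_i-\mu(C)\|=\min_j\|x_i-p_j^*\|$. By genericity, this determines $C$ and makes the other centroids strictly farther from $x_i$. For the converse, start one prototype in a small ball around each centroid, and the others far away. The assignment is then the given partition, and the update preserves the balls because $\|I-n_jK\|\le1$.
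\end{proof}

\section{Dynamical analysis}

\subsection{Basins of attraction of the two layers}

The next question is whether the layers reach the same error $Q_\infty=\lim_tQ(P(t))$ from a common start in $\cR^k$. Different trajectories do not settle it, since $Q_\infty$ takes only finitely many values. The argument below compares the boundaries of the basins of attraction.

Let $Q_1=\frac12\sum_i\|x_i-\bar x\|^2$. By Lemma \ref{lem:conv}, any partition that occurs infinitely often in a run satisfies
\[
Q_\infty=\frac12\sum_j\sum_{i\in C_j}\|x_i-\mu(C_j)\|^2\le Q_1,
\]
with equality only if all its blocks have centroid $\bar x$. Say that the run \emph{collapses} if $Q_\infty=Q_1$.

Until Theorem \ref{thm:rigid}, let $k=2$, regard all matrices as operators on $\cR$, and suppose that $XX^T$ is not scalar on $\cR$. In particular $r\ge2$. The open condition
\begin{equation}\label{eq:trap}
\|p_1-\bar x\|<\min_i\big(\|p_2-x_i\|-\|\bar x-x_i\|\big)
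\end{equation}
makes $p_1$ win every sample, and it is preserved by \eqref{eq:update}. It therefore implies collapse, as does the same condition with the prototypes exchanged.

Fix a partition $(C_1,C_2)$ into two nonempty blocks with the least within-block error, and let $\mu_1,\mu_2$ be its centroids. Its error is below $Q_1$, so $\mu_1\ne\mu_2$. It is stable by Hartigan's argument \cite{tv}. Indeed, suppose $i\in C_1$ and $\|x_i-\mu_2\|\le\|x_i-\mu_1\|$. Then $x_i\ne\mu_1$ and $n_1\ge2$, and moving $i$ would change the sum of squares by
\[
\frac{n_2}{n_2+1}\|x_i-\mu_2\|^2-\frac{n_1}{n_1-1}\|x_i-\mu_1\|^2<0 .
\]
Let $U\subset\cR^2$ be the open set of pairs that induce $(C_1,C_2)$ without ties.

\begin{lemma}[Two outcomes in one cell]\label{lem:cell}
The set $U$ is connected. It contains a nonempty open set on which the DCL collapses, and another on which it does not.
\end{lemma}

\begin{proof}
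Let $\Gamma$ be the open convex cone of pairs $(w,b)\in\cR\times\R$ with $\ip w{x_i}>b$ on $C_1$ and $\ip w{x_i}<b$ on $C_2$. In the coordinates $w=p_1-p_2$ and $c=(p_1+p_2)/2$, the set $U$ is defined by $(w,\ip wc)\in\Gamma$. It is the image of $\Gamma\times\cR$ under the continuous map
\[
(w,b,v)\mapsto\big(w,\;v+(b-\ip wv)\,w/\|w\|^2\big),
\]
so it is connected. Near $(\mu_1,\mu_2)\in U$ one has $Q<Q_1$, which excludes collapse.

Take $(w,b)\in\Gamma$ with $\|w\|=1$, and let $T_w=I-2ww^T$. For $\ip vw>0$ and $\rho>0$, the pair $(bw+\rho v,\;bw+\rho T_wv)$ lies in $U$. With $M_j=I-n_j\eta XX^T$, one DCL step sends it to
\[
(\rho M_1v,\;\rho M_2T_wv)+O(1)\qquad(\rho\to\infty).
\]
If $\|M_1v\|\ne\|M_2T_wv\|$, then for large $\rho$ condition \eqref{eq:trap} or its mirror image holds after this step. It then holds for all nearby starts, as required.

Suppose instead that these norms agree for all such $v$ and $w$. Then $M_1^2=T_wM_2^2T_w$ for an open set of unit vectors $w$. Taking traces gives $n_1=n_2$, since $0\prec M_j\prec I$. So $T_w$ commutes with $M_1^2$, and every such $w$ is an eigenvector of $M_1^2$. Hence $M_1^2$ is scalar, and so is $XX^T$, a contradiction.
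\end{proof}

For each layer, let $Z$ be the set of points of $U$ at which the indicator of collapse is not locally constant. It is closed in $U$.

\begin{lemma}[Shape of the boundaries]\label{lem:quadric}
The set $Z$ is covered by the zero sets of countably many polynomials
\begin{equation}\label{eq:quadric}
\|B_1p_1+c_1\|^2-\|B_2p_2+c_2\|^2 .
\end{equation}
Each $B_j$ is zero or a nonempty product of matrices $I-lK$ with $1\le l\le n$, and $B_1,B_2$ are not both zero.
\end{lemma}

\begin{proof}
Any sequence of $t\ge1$ assignments beginning with $(C_1,C_2)$ defines iterates $p_j(t)$ that are affine in $p_j$. Their linear parts are nonempty products of the stated kind. For all such sequences and all $i,j$, list the equations
\[
\|p_1(t)-x_i\|^2=\|p_2(t)-x_i\|^2,\qquad \|p_j(t)-x_i\|^2=\|\bar x-x_i\|^2 .
\]
Let $P\in U$ satisfy none of them. Its run has no ties, so each iterate depends continuously on the start near $P$. If the run does not collapse, then $Q(P(t))<Q_1$ for some $t$. The same holds for nearby starts, so $P\notin Z$.

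Suppose the run collapses. Two nonempty Voronoi sets without ties are strictly separated by a hyperplane and have different centroids. Hence, from some epoch $T\ge1$ on, one prototype wins all samples at each epoch. Averaging the squared distances shows that the winner is the prototype strictly closer to $\bar x$. Its update does not increase that distance, so the winner never changes. Say it is $p_1$. Then $p_1(t)\to\bar x$ and $p_2(t)=p_2(T)$, so $\|p_2(T)-x_i\|\ge\|\bar x-x_i\|$ for all $i$. These inequalities are strict by the choice of $P$. Thus \eqref{eq:trap} holds at some epoch, also for nearby starts, and again $P\notin Z$.
\end{proof}

The two lemmas lead to the exact condition for dynamical duality.

\begin{theorem}[Rigidity of dynamical duality]\label{thm:rigid}
For every $X$, every $k\ge2$ and every admissible $\eta$, the following are equivalent.
\begin{enumerate}
\item[(a)] All nonzero singular values of $X$ are equal.
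\item[(b)] For some admissible $\epsilon$, the layers have the same prototypes at every epoch, from every start in $\cR^k$.
\item[(c)] For some admissible $\epsilon$, the layers have the same $Q_\infty$ from almost every start in $\cR^k$.
\end{enumerate}
If (a) fails, then for every admissible $\epsilon$ there is a nonempty open subset of $\cR^k$ on which exactly one layer collapses.
\end{theorem}

\begin{proof}
Under (a), $XX^T=\|X\|^2I$ on $\cR$, and (b) holds with $\epsilon=\eta\|X\|^2$. Clearly (b) implies (c). It remains to prove the last assertion.

Let $k=2$, and suppose there is no such open set. Write $Z_V,Z_D$ for the sets $Z$ of the two layers. The two indicators of collapse agree on $U\setminus(Z_V\cup Z_D)$, since both are locally constant there. They therefore glue to a locally constant function on $U\setminus(Z_V\cap Z_D)$. By Lemma \ref{lem:cell}, this function takes both values.

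Let $f_V$ and $f_D$ be polynomials \eqref{eq:quadric} for the VCL and the DCL. The quadratic part of $f_V$ is $\alpha_1^2\|p_1\|^2-\alpha_2^2\|p_2\|^2$. It either has rank $2r\ge4$ or is semidefinite of rank $r\ge2$. So it is not a product of real linear forms, and $f_V$ is irreducible over $\R$. In $f_D$, a nonzero $B_j$ is a positive, strictly decreasing function of $XX^T$, so $B_j^2$ is not scalar. Thus $f_D$ is not a multiple of $f_V$. The two polynomials are coprime, and their common zero set has dimension at most $2r-2$.

By Lemma \ref{lem:quadric}, $Z_V\cap Z_D$ lies in countably many submanifolds of codimension at least two. Such a set cannot disconnect $U$. Indeed, the cone over it from any point has measure zero. Hence two points outside it, in a common ball of $U$, are joined to almost every third point of the ball by segments that avoid it. Chains of overlapping balls extend this to all of $U$. The glued function is therefore constant, a contradiction.

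For $k>2$, take a bounded open set of pairs on which exactly one layer collapses, and let $\bar Q$ bound $Q$ on it. Place the other prototypes at distance more than $\sqrt{2\bar Q}$ from every sample. Since $Q$ is nonincreasing, they never win.
\end{proof}

Standardizing each feature does not ensure (a). For example, the standardized Moons dataset of \cite{source} has singular values $26.97$ and $16.51$.

\subsection{Dynamics in high dimension}

Theorem \ref{thm:rigid} does not say how often the layers disagree, or which is better. Both questions can be answered for a Gaussian mixture. Let $k=2$, let $z\in\{\pm1\}^n$ satisfy $\sum_iz_i=0$, and let $x_i\sim\mathcal N(z_i\xi,I_d)$ be independent. As $n\to\infty$, assume
\begin{equation}\label{eq:regime}
\frac{d}{n\log n}\to\infty,\qquad \theta:=\frac{n\|\xi\|^2}{d}\to\infty .
\end{equation}

Fix integers $q,q_0\ge0$. The \emph{layer of order $q$} is \eqref{eq:update} with $K=\eta(XX^T)^q$, where $\eta$ is admissible and may depend on $X$. Orders $0$ and $1$ are the VCL and the DCL. The \emph{start of order $q_0$} is $p_j(0)=\tau g_j$, where, given $X$, the vectors $g_1,g_2$ are independent $\mathcal N(0,(XX^T)^{q_0})$. Orders $0$ and $1$ correspond to independent Gaussian weights in the VCL and in the DCL. To give a start of order $0$ to the DCL, project it onto $\cR$. This changes nothing below.

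Let $s=X^T(g_1-g_2)/\sqrt2$ and $\sigma=\sign(s)$. Almost surely, for small $\tau$ the initial Voronoi sets are $C_1=\{i:\sigma_i=1\}$ and $C_2=\{i:\sigma_i=-1\}$. The layer \emph{recovers} if, for all sufficiently small $\tau>0$, its partition is the true one at every epoch $t\ge1$. It \emph{freezes} if, for all sufficiently small $\tau>0$, its partition never changes.

Rescale $X$ by $d^{-1/2}$, which only rescales $\eta$ and $\tau$. Put $G=X^TX$ and $\delta=\sqrt{n/d}$, so that $\delta\sqrt{\log n}\to0$. Below, $o(1)$ tends to zero in probability, and $O(\cdot)$ bounds hold with probability tending to one. Vector error terms are entrywise. All estimates are uniform in the entry, the epoch and the learning rate.

\subsubsection{The Gram matrix and the initial partition}

Two standard bounds are used. The singular values of an $l\times n$ standard Gaussian matrix, $l\ge n$, lie within $2\sqrt n$ of $\sqrt l$ with probability at least $1-2e^{-n/2}$ \cite{ds}. A uniform unit vector $\zeta$ in an $l$-dimensional subspace satisfies, for fixed $y$ \cite{ball},
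\begin{equation}\label{eq:cap}
\Pr\big(|\ip\zeta y|>a\|y\|\big)\le2e^{-la^2/2}.
\end{equation}

Let $\kappa$ be the top eigenvalue of $G$, with unit eigenvector $u$ chosen so that $\ip uz\ge0$. Put
\[
E=(G-I)(I-uu^T),\qquad m=\frac{\ip u\sigma}{\sqrt n},\qquad \gamma=\frac{q_0+1}2,\qquad \psi(x)=\erf(x/\sqrt2).
\]
Given $G$, the vector $s$ is $\mathcal N(0,G^{2\gamma})$. For every orthogonal $O$ with $Oz=z$, the matrices $XO^T$ and $X$ have the same law. Hence
\begin{equation}\label{eq:inv}
(OGO^T,Os)\ \text{has the same law as}\ (G,s).
\end{equation}

\begin{lemma}[Spectrum]\label{lem:spec}
One has $\kappa=\theta(1+o(1))$, $\|E\|=O(\delta)$, $\sqrt n\,u=z+o(1)$ and $\ip u\one=o(1)$.
\end{lemma}

\begin{proof}
Choose the first coordinate axis along $\xi$. Then $G=vv^T+H$, where $v^T$ is the first row of $X$ and $H$ is the Gram matrix of the samples with that row deleted. Here $\|v-\sqrt{\theta/n}\,z\|=O(\delta)$ and $\|H-I\|=O(\delta)$. Weyl's inequality and interlacing give the first two claims. Projecting $(\kappa-1)u=\ip vu v+(H-I)u$ onto $z^\perp$ shows that the component of $u$ in $z^\perp$ has length $O(\delta)$. Its direction is uniform by \eqref{eq:inv}. The last two claims follow from \eqref{eq:cap}, since $\delta\sqrt{\log n}\to0$ and $\one\perp z$.
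\end{proof}

\begin{lemma}[Initial overlap]\label{lem:init}
One has $n_j=\frac n2(1+o(1))$ and $\ip u{\one_{C_j}}=\pm\frac12\sqrt n\,m(1+o(1))$, with the plus sign for $j=1$. Moreover, on an enlarged probability space there is a standard normal $N$ such that
\[
m=(1+o(1))\,\psi\big(\theta^\gamma N/\sqrt n\big).
\]
\end{lemma}

\begin{proof}
Write $G^{2\gamma}=(\kappa^{2\gamma}-1)uu^T+\Sigma$, so that $\|\Sigma-I\|=O(\delta)$. Given $G$ with $\kappa>1$, realize $s=hu+y$, where $h=\sqrt{\kappa^{2\gamma}-1}\,N$ and $y\sim\mathcal N(0,\Sigma)$ is independent of $N$. Condition on $G$ and $N$. Since $\psi$ is odd, increasing, and concave on $[0,\infty)$, the ratio $\psi(cx)/\psi(x)$ lies between $1$ and $c$ for $c>0$. Thus
\[
\mathbb E\sigma_i=\psi\big(hu_i/\sqrt{\Sigma_{ii}}\big)=z_i\,\psi(h/\sqrt n)(1+o(1)).
\]
Let $\Lambda$ be the correlation matrix of $y$, so $\|\Lambda\|=1+o(1)$. Let $c_{il}$ be the orthonormal Hermite coefficients of $\sigma_i$ as a function of $y_i/\sqrt{\Sigma_{ii}}$. By the Schur product theorem, every positive entrywise power of $\Lambda$ has norm at most $\|\Lambda\|$. Therefore, for each $a\in\R^n$,
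\[
\operatorname{Var}\ip a\sigma=\sum_{l\ge1}\sum_{i,j}a_ic_{il}\,a_jc_{jl}\,(\Lambda_{ij})^l\le\|\Lambda\|\,\|a\|^2 .
\]
Taking $a=\one$ gives $\ip\one\sigma=o(n)$. For $a=u$, the variance is bounded and the mean is $\sqrt n\,\psi(h/\sqrt n)(1+o(1))$, whose absolute value tends to infinity in probability. This gives the formula for $m$ and shows that $\sqrt n|m|\to\infty$ in probability. The remaining claims follow from $\one_{C_j}=(\one\pm\sigma)/2$.
\end{proof}

The next lemma controls each sample separately, although $\sigma$ depends on $G$. Fix a closed complex disc $\mathbb D$ centered at $1$, of radius $\rho\in(0,1/2]$, on which $|\lambda^q-1|\le1/2$.

\begin{lemma}[Reduction to two eigenvalues]\label{lem:two}
Uniformly over real polynomials $f$ and $y\in\{\one,z,\sigma,\one_{C_1},\one_{C_2}\}$,
\[
f(G)y=f(1)\,y+\big(f(\kappa)-f(1)\big)\ip uy\,u+o\big(\max\nolimits_{\mathbb D}|f|\big).
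\]
\end{lemma}

\begin{proof}
By \eqref{eq:inv}, the component of $s$ in $z^\perp$ has uniform direction. So \eqref{eq:cap} shows that, with probability tending to one, all $v\in L=\operatorname{span}(z,s)$ satisfy $\|v\|_\infty\le C\sqrt{(\log n)/n}\,\|v\|$, with $C$ an absolute constant. Condition on such an $s$. Then $y$ is fixed, and the law of $E$ is invariant under conjugation by orthogonal maps that fix $L$ pointwise.

Write $y=y_0+y_1$ with $y_0\in L$ and $y_1\perp L$. Both parts have length at most $\sqrt n$ and entries $O(\sqrt{\log n})$. For $a\in\{0,1\}$ and $l\ge1$, decompose $E^ly_a$ orthogonally into:
\begin{itemize}
\item its component in $L$;
\item if $a=1$, a multiple $cy_1$ with $|c|\le\|E\|^l$;
\item a remainder in $(L+\R y_a)^\perp$, whose direction is uniform in that space by invariance.
\end{itemize}
Each piece has entries $O(\sqrt{\log n}\,\|E\|^l)$. For the remainder this follows from \eqref{eq:cap}, with a union bound over the entries and over $l\le n$. For $l>n$, use $\|E^ly\|\le\sqrt n\|E\|^l$. Hence
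\[
\|E^ly\|_\infty=O\big(\sqrt{\log n}\,(2\|E\|)^l\big)\quad\text{simultaneously for all }l\ge1 .
\]
Now $f(G)=f(I+E)+(f(\kappa)-f(1))uu^T$. By Cauchy's estimate, the $l$-th Taylor coefficient of $f$ at $1$ has modulus at most $\rho^{-l}\max_{\mathbb D}|f|$. Summing over $l\ge1$ gives an error $O(\delta\sqrt{\log n}\,\max_{\mathbb D}|f|)$.
\end{proof}

\subsubsection{Freezing and recovery}

Consider first the \emph{limit run}, which starts at $p_1=p_2=0$ with the assignment $(C_1,C_2)$. Its prototypes are $p_j=X\omega_j$, where $\omega_j(0)=0$ and a prototype with current Voronoi set $C$ is updated by
\[
\omega_j\leftarrow\omega_j-\eta G^q\big(|C|\,\omega_j-\one_C\big).
\]
Sample $i$ is assigned according to the sign of its margin
\[
\Delta_i=\big(G(\omega_1-\omega_2)\big)_i-\tfrac12\big(\omega_1^TG\omega_1-\omega_2^TG\omega_2\big).
\]
Put $\phi(\lambda)=1-\eta n\lambda^q/2$ and, for $t\ge1$, put $a_t=1-\phi(1)^t$ and $b_t=1-\phi(\kappa)^t$. The function $c\mapsto1-(1-c)^t$ is increasing and concave on $[0,1]$ and vanishes at $0$. Since $\eta n\kappa^q<1$,
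\begin{equation}\label{eq:ab}
a_t\le b_t\le\kappa^qa_t,\qquad b_1=\kappa^qa_1 .
\end{equation}
For $0<c<1$ and $\lambda\in\mathbb D$, one also has
\begin{equation}\label{eq:disc}
|1-c\lambda^q|\le1,\qquad |1-(1-c\lambda^q)^t|\le2\min(1,ct)\le4\big(1-(1-c)^t\big).
\end{equation}

Suppose the assignment is $(C_1,C_2)$ at epochs $0,\dots,t-1$. Then
\[
\omega_j(t)=F_j(G)\one_{C_j}/n_j,\qquad F_j(\lambda)=1-(1-\eta n_j\lambda^q)^t .
\]
Concavity and Lemma \ref{lem:init} give $F_j(1)=a_t(1+o(1))$ and $F_j(\kappa)=b_t(1+o(1))$. By \eqref{eq:disc}, $F_j=O(a_t)$ on $\mathbb D$. Lemma \ref{lem:two}, applied to $\lambda F_j$ and $\lambda F_j^2$, yields
\begin{align*}
nG\omega_j&=2a_t\one_{C_j}\pm\kappa b_tm\,z+o(a_t+\kappa b_t|m|),\\
n\,\omega_j^TG\omega_j&=(2a_t^2+\kappa b_t^2m^2)(1+o(1)).
\end{align*}
The leading term of the second line does not depend on $j$, and $a_t,b_t,|m|\le1$. Therefore
\begin{equation}\label{eq:margin}
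\tfrac n2\Delta_i(t)=a_t\sigma_i+\kappa b_tm\,z_i+o(a_t+\kappa b_t|m|).
\end{equation}
The first term is the pull of a sample on its own prototype, the effect studied in \cite{lederman}. The second is the class signal, which the layer of order $q$ amplifies by a factor of up to $\kappa^q$.

Fix $\varepsilon\in(0,1/2)$. The next statements hold outside an event of probability tending to zero. If $\kappa^{q+1}|m|\le1-\varepsilon$, then \eqref{eq:ab}, \eqref{eq:margin} and induction show that the assignment never changes, with $n|\Delta_i(t)|\ge\varepsilon a_1$ for all $t\ge1$.

If $\kappa^{q+1}|m|\ge1+\varepsilon$, the same formulas show that the partition at epoch $1$ is the true one. To see that it persists, exchange the prototypes if necessary so that $m>0$. Suppose the assignment is given by $z$ at epochs $1,\dots,t$. At epoch $t+1$,
\[
\tfrac n2(\omega_1-\omega_2)=[\phi^t(1-\phi)](G)\,\sigma+[1-\phi^t](G)\,z,\qquad
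\tfrac n2(\omega_1+\omega_2)=[1-\phi^{t+1}](G)\,\one .
\]
Both polynomials in the first identity are $O(a_t)$ on $\mathbb D$. By Lemma \ref{lem:two},
\[
\tfrac n2G(\omega_1-\omega_2)=J\sqrt n\,u+O(a_t),\qquad
J=\kappa\Big(\phi(\kappa)^tb_1m+b_t\frac{\ip uz}{\sqrt n}\Big)\ge\frac{\kappa b_t}2 .
\]
The error is $o(J)$ because $\kappa\to\infty$. Since $0\preceq\phi(G)\preceq I$ and $u$ is an eigenvector of $G$,
\[
\tfrac n4\big|(\omega_1+\omega_2)^TG(\omega_1-\omega_2)\big|\le J\,|\ip\one u|/\sqrt n+o(J)=o(J).
\]
Thus $\frac n2\Delta_i(t+1)=J(z_i+o(1))$, and the true partition persists by induction.

In both cases the limit run is bounded, and its margins for $t\ge1$ are bounded away from zero. While the run with $\tau>0$ has the same assignments, its prototypes differ from those of the limit run by at most $\tau\|g_j\|$, because $\|I-lK\|\le1$ for $l\le n$. So for small $\tau$ the assignments agree at every epoch. The layer freezes in the first case and recovers in the second. In the first case, moreover, $|\ip z\sigma|/n\le|m|+o(1)=o(1)$.

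It remains to compute the probabilities. Let $\nu=q+1+\gamma$. By Lemmas \ref{lem:spec} and \ref{lem:init},
\[
\kappa^{q+1}|m|=(1+o(1))\,Y,\qquad Y=\theta^{q+1}\psi\big(\theta^\gamma|N|/\sqrt n\big).
\]
Since $\theta\to\infty$ and $\psi(x)\sim\sqrt{2/\pi}\,x$ at zero, for fixed $c>0$ the event $Y>c$ is
\[
|N|>c\,(1+o(1))\sqrt{\pi n/2}\;\theta^{-\nu}.
\]
The probability that $|N|$ lies between $(1-\varepsilon)x$ and $(1+\varepsilon)x$ is $O(\varepsilon)$ uniformly in $x>0$. Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof of the following result.

\begin{theorem}[Sharp high-dimensional thresholds]\label{thm:high}
Assume \eqref{eq:regime}, and let $\nu=q+(q_0+3)/2$. For any admissible learning rate, the layer of order $q$ with a start of order $q_0$ satisfies
\[
\Pr(\text{recovery})=\erfc\Big(\frac{\sqrt{\pi n}}{2\,\theta^{\nu}}\Big)+o(1).
\]
Outside an event of probability $o(1)$, a layer that does not recover freezes at a partition of accuracy $1/2+o(1)$.
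\end{theorem}

Within the regime \eqref{eq:regime}, the probability of recovery tends to $1$ if $d/d^*\to0$ and to $0$ if $d/d^*\to\infty$, where $d^*=\|\xi\|^2n^{1-1/(2\nu)}$. Table \ref{tab} lists the four basic cases.

\begin{table}[ht]
\centering
\caption{Critical dimension for exact recovery from a small random start.}\label{tab}
\medskip
\begin{tabular}{llcc}
\toprule
Layer & Initial prototypes & $\nu$ & $d^*/\|\xi\|^2$\\
\midrule
VCL & from Gaussian VCL weights & $3/2$ & $n^{2/3}$\\
VCL & from Gaussian DCL weights & $2$ & $n^{3/4}$\\
DCL & from Gaussian VCL weights, projected & $5/2$ & $n^{4/5}$\\
DCL & from Gaussian DCL weights & $3$ & $n^{5/6}$\\
\bottomrule
\end{tabular}
\end{table}

For example, let $d=n^2$ and $\|\xi\|^2=n^{6/5}$. With probability tending to one, a DCL with small Gaussian weights classifies every sample correctly after one epoch. A VCL started from the same prototypes stays at chance level forever. The theorem also shows that the performance of the DCL does depend on $d$, although its number of weights does not. Higher orders $q=q_0$ give $d^*=\|\xi\|^2n^{1-1/(3q+3)}$.

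\section{Conclusion}

Whitening is not needed for the two architectures to have the same minima: the exact condition holds for every data matrix of full rank. For training to give the same final error from almost every start, equality of the nonzero singular values is necessary and sufficient. On high-dimensional Gaussian mixtures, the failure of this condition favors the dual layer. It gains a factor $n^{1/6}$ in the tolerable dimension, partly through its update and partly through its initialization.

The dynamical results concern batch gradient descent on the quantization error. Theorem \ref{thm:high} is further limited to two balanced classes and vanishing initial scale, so it does not cover the Glorot initialization used in the experiments of \cite{source}. It compares competitive layers with each other, and the spectral method of \cite{ndaoud} works at smaller separation. Thresholds for more classes, larger initial weights and deep dual networks remain to be found.

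\end{document}
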